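# Filtering Random Matrices at Finite Size: The Sharp Maximal Error of the Eigenvalue Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goetschy and Stone predicted the eigenvalue density associated with an $N\times N$ transmission or reflection matrix when only some of its channels are controlled. We find the leading asymptotics of the largest error of this prediction, for matrices with independent Haar unitary left and right singular vectors. Suppose that $k$ channels are lost, inputs and outputs together, and that $k/\sqrt{\log N}\to\infty$. For arbitrary singular values, with probability tending to one, the eigenvalue counting function stays within $(1+o(1))\pi^{-1}[\log N\,\log(k/\sqrt{\log N})]^{1/2}$ of the prediction computed from them. The bound is attained, with both signs, under a uniform lower bound on the predicted density on part of the spectrum. The maximal error is then asymptotic to $\pi^{-1}\log N$ for fixed fractions of lost channels, and to $\pi^{-1}\sqrt a\,\log N$ for $k=N^a$, $0<a\le1$.

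---

The squared singular values of a transmission matrix determine how much power a shaped wavefront can carry through a disordered medium. An experiment seldom has access to all of them. Some incoming channels cannot be excited and some outgoing ones are not collected, so the measured object is a submatrix.

Goetschy and Stone [1] called this submatrix a filtered random matrix (FRM). Assuming asymptotic freeness, they derived an equation for its mean eigenvalue density when the number $N$ of channels tends to infinity at fixed controlled fractions. The equation has been used to interpret wavefront-shaping experiments [2]. It does not tell how far the spectrum of one sample lies from the prediction, or how that distance depends on the number of lost channels.

Two lines of rigorous work bear on this question. For sums and products of Haar-rotated matrices, Bao, Erdős and Schnelli [3] and Ding and Ji [4] proved local laws with counting errors $N^\epsilon$, assuming limiting spectra with regular densities. The maximal counting error has been found, with its constant, for the circular unitary ensemble [5], one-cut unitary ensembles [6], Wigner matrices [7], and the Jacobi [8] and Laguerre [9] unitary ensembles. The closest result is the Jacobi theorem of Dai and Lu [8], which gives $\pi^{-1}\log N$ when a perfectly transmitting medium loses half of its channels on each side. Here we obtain the sharp constant for general media, together with its dependence on the number of lost channels.

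Let $A$ be a deterministic $N\times N$ matrix, and let $U,V$ be independent Haar unitaries. The filtered matrix is
$$\tilde A=P_2\,UAV\,P_1,$$
where $P_1$ keeps $M_1\ge1$ columns and $P_2$ keeps $M_2\ge1$ rows. The Haar factors express the usual isotropy hypothesis [10], which we take as the finite-$N$ form of freeness. The number of lost channels is
$$k=(N-M_1)+(N-M_2).$$

We call a squared singular value a *level*. Let $\mu_0$ be the empirical law of the levels of $A$, and put $m_i=M_i/N$. The FRM prediction is the free multiplicative convolution
$$\bar\mu=\mu_0\boxtimes[(1-m_1)\delta_0+m_1\delta_1]\boxtimes[(1-m_2)\delta_0+m_2\delta_1].$$
Let $\bar\psi(z)=N\int\lambda(z-\lambda)^{-1}d\bar\mu(\lambda)$, and define $\psi_0$ from $\mu_0$ in the same way. The main equation of [1], which expresses the multiplicativity of the $S$-transform, then reads
$$\bar\psi(z)=\psi_0\!\left(\frac{z\,(\bar\psi(z)+N)^2}{(\bar\psi(z)+M_1)(\bar\psi(z)+M_2)}\right).\tag{1}$$
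Its error at a threshold $x>0$ is
$$D(x)=\#\{\text{levels of }\tilde A\text{ above }x\}-N\bar\mu((x,\infty)).$$
Interlacing gives $|D|\le k$.

We say that the *bulk condition* holds if there is $c>0$ such that, for all large $N$, the absolutely continuous part of $\bar\mu$ has density at least $c$ on a subset of $[c,1/c]$ of Lebesgue measure at least $c$.

**Theorem.** *Let $A,M_1,M_2$ depend on $N$ in any way such that $k/\sqrt{\log N}\to\infty$, and put*
$$t_N=\sqrt{\log N\;\log\frac{k}{\sqrt{\log N}}}\,.$$

*(a) For every fixed $u>1$, uniformly in $A$,*
$$\mathbb P\Big(\pi\sup_{x>0}|D(x)|>u\,t_N\Big)\le N^{1-u^2+o(1)}.\tag{2}$$

*(b) Under the bulk condition, in probability,*
$$\frac{\pi}{t_N}\sup_{x>0}D(x)\to1,\qquad\frac{\pi}{t_N}\inf_{x>0}D(x)\to-1.\tag{3}$$

Part (a) allows gaps, degeneracies and exponentially small levels, and it needs no limiting spectrum. Part (b) needs some hypothesis, since $|D|\le1$ when $A$ has rank one. The following two cases satisfy it.

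**Proposition 1.** *The bulk condition holds in each of these situations.*

*(i) The $m_i$ have limits in $(0,1]$, not both equal to $1$, and $\mu_0$ converges weakly to a compactly supported law whose FRM prediction has a nonzero absolutely continuous part.*

*(ii) $k=o(N)$, and there are a fixed interval $I\subset(0,\infty)$, a constant $c>0$ and a positive $k'=o(k)$ such that every subinterval of $I$ of length $k'/N$ contains at least $ck'$ levels of $A$.*

Case (i) is the regime of [1]. Every atomless compactly supported limit qualifies, because its prediction has no positive atoms [11] and no singular continuous part [12]. This includes the bimodal transmission law and the reflection law of an absorbing slab. The maximal error is then $(1+o(1))\pi^{-1}\log N$, whatever the disorder strength and the controlled fractions. If $A$ is random and independent of $U,V$, the theorem applies conditionally, with the prediction computed from the sample's unfiltered levels. For reflection with all outputs collected, $U$ plays no role, so the constraint of reciprocity is immaterial.

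Case (ii) describes almost complete control, where the error is smaller:
$$\pi\sup_x|D(x)|\sim\begin{cases}\sqrt a\,\log N,&k\sim N^a,\ \ 0<a<1,\\[2pt]\sqrt{(a-\frac12)\log N\,\log\log N},&k\sim(\log N)^a,\ \ a>\frac12.\end{cases}$$

The proof, given in the Supplementary Material, deletes the channels one at a time using the classical description of the corners of an invariant matrix [13]. We follow the log-determinant along a characteristic curve of Eq. (1), as has been done for Dyson Brownian motion [14, 15]. The main estimate shows that the noise added at each deletion is bounded by the damping at that same deletion, for every spectrum. This makes $\pi D(x)$ close to a martingale of variance at most about $\frac12\log(k/\sqrt{\log N})$. The lower bound uses a second moment with a barrier, a method from branching processes [16] that was applied to random matrices in [5, 17].

In summary, for isotropic media and $k\gg\sqrt{\log N}$, the counting error of the FRM law is asymptotically at most $t_N/\pi$, with equality under the bulk condition. We do not treat real orthogonal singular vectors or the lower-order terms of the maximum.

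# Supplementary Material

## I. Characteristic curves of the filtered law

Constants $C,c$ are absolute in Secs. I–IV. In Secs. V and VI they may depend on the constants in the hypotheses. We assume $A\ne0$.

Starting from $X_0=UAV$, delete first the lost columns and then the lost rows, one at a time, to obtain $X_1,\dots,X_k=\tilde A$. Let $n_s$ be the number of columns of $X_s$ if a column is deleted next, and its number of rows otherwise.

Each $X_s$ has its own prediction. A bar means that a sum over levels is replaced by $N$ times the integral against that prediction. Complex conjugation is denoted by $*$. By Voiculescu's theorem [18], the prediction is the limiting law for $A\otimes I_p$ at the same controlled fractions, as $p\to\infty$. It therefore obeys the same rank and interlacing inequalities as the levels do.

We use the variable $\zeta=v+i\phi$, with $z=e^\zeta$ and $0<\phi<2\pi$. Derivatives are taken in $\zeta$ unless indicated. Put
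$$a=\frac z{z-\lambda},\qquad b=a-1,\qquad\Phi_s=\sum_\lambda\log(1-\lambda/z),\qquad\psi_s=\Phi_s'=\sum_\lambda b,$$
where the sums run over the levels of $X_s$. Direct computation gives
$$a'=b'=-ab,\qquad|a|^2=a^*+e^{-i\phi}|ab|,\qquad|ab|=\frac1{2[\cosh(v-\log\lambda)-\cos\phi]}.\tag{S1}$$
In particular $-\operatorname{Im}\psi_s=\sin\phi\sum|ab|$ and $|\psi_s'|\le\sum|ab|$, and likewise with bars.

Fix an endpoint $\zeta_k$ in the strip $\mathbb S=\{0<\phi<\pi\}$, and set
$$\psi=\bar\psi_k(\zeta_k),\qquad y=-\operatorname{Im}\psi>0,\qquad d_s=\psi+n_s.$$
The *characteristic* ending at $\zeta_k$ is defined by
$$\zeta_{s+1}-\zeta_s=\Delta_s:=\log(1-1/d_s)=-\int_0^1\frac{dw}{d_s-w}.\tag{S2}$$
Write $\phi_s=\operatorname{Im}\zeta_s$ and $z_s=e^{\zeta_s}$. Then
$$0<\phi_s-\phi_{s+1}=\int_0^1\frac{y\,dw}{|d_s-w|^2}\le\frac1y.\tag{S3}$$

**Lemma 2.** *Every $\zeta_s$ lies in $\mathbb S$, and*
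$$\bar\psi_s(\zeta_s)=\psi,\qquad\bar\Phi_{s+1}(\zeta_{s+1})-\bar\Phi_s(\zeta_s)=\psi\Delta_s+\int_0^1\log\frac{d_s-w}{n_s-w}\,dw.\tag{S4}$$
*As the endpoint varies, $|dz_s/dz_k|\ge\frac14$. Conversely, suppose that (S2), started at $\zeta_0\in\mathbb S$ with $\psi=\psi_0(\zeta_0)$, ends in $\mathbb S$. Then it is the characteristic of its endpoint.*

*Proof.* For large $\operatorname{Re}\zeta_k$ the first identity follows from Eq. (1) for $X_s$ and $X_k$. It extends analytically as long as $\phi_s<\pi$. At a boundary point with $\phi_s=\pi$ it would make $\psi$ real, which is impossible. It therefore holds on all of $\mathbb S$. The two sides of the second identity have the same differential $\psi\,d\Delta_s$, and both vanish as $\operatorname{Re}\zeta_k\to\infty$.

A run of $p$ deletions on the same side acts by
$$z_{s+p}=z_s-p\bar F(z_s),\qquad\bar F=z/(\bar\psi_s+n_s).$$
The function $\bar F$ is the reciprocal Stieltjes transform of a positive measure, so it preserves the upper half-plane. Since $p\operatorname{Im}\bar F(z_s)\le\operatorname{Im}z_s$, the Schwarz–Pick lemma gives $|dz_{s+p}/dz_s|\le2$. There are at most two runs, which proves the derivative bound. Also, $w\mapsto z_{s+p}+p\bar F(w)$ has at most one fixed point in the upper half-plane. Applying this to the two runs in turn proves the converse. ∎

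**Lemma 3.** *Let $\mathcal N(x)$ be the number of levels above $x$. At $\zeta=\log x+i\phi$, with $0<\phi\le\pi/2$,*
$$|\pi\mathcal N(x)-\operatorname{Im}\Phi_k+\phi\operatorname{Re}\psi_k|\le C\phi|\operatorname{Im}\psi_k|.$$
*The same holds with bars.*

*Proof.* It suffices to bound the contribution of one level by $C\phi^2|ab|$. If $|\log(\lambda/x)|<\phi$, all its terms are bounded and $\phi^2|ab|\ge c$. Otherwise, Taylor expand $\operatorname{Im}\log(1-\lambda/z)$ from height $\phi$ to height $0$. Its second derivative is at most $|ab|$ in modulus, and by (S1) this is at most twice the value of $|ab|$ at height $\phi$. ∎

## II. Loss of a single channel

Given the levels of $X_0,\dots,X_s$, the law of $X_s$ is invariant under left and right unitary multiplication. Indeed, rotating the surviving rows and columns changes none of these levels.

Let $\lambda_1,\dots,\lambda_{n_s}$ be the eigenvalues, zeros included, of the Gram matrix of $X_s$ on the side to be cut. In its eigenbasis the deleted direction is uniform on the complex sphere. Its squared components are thus distributed as $e_i/\sum_l e_l$, with independent standard exponentials $e_i=e_{s,i}$. Cramer's rule gives
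$$\Phi_{s+1}=\Phi_s+\log\sum_ie_ia_i-\log\sum_ie_i.\tag{S5}$$
All $a_i$ lie in the sector between the angles $0$ and $\phi-\pi$, so the logarithms are principal. We realize the chain of spectra through (S5), and let $\mathcal F_s$ be generated by the exponentials used before step $s$.

From now on assume
$$Q:=y\phi_k\ge K\ge K_0,$$
where $K_0$ is a large absolute constant. Define
$$\varepsilon_s=\frac1{\phi_s|d_s|},\qquad\sigma_s=\phi_s(\psi_s-\bar\psi_s)(\zeta_s),\qquad\Lambda_s=\operatorname{Im}(\Phi_s-\bar\Phi_s)(\zeta_s).$$
Then $\sigma_0=\Lambda_0=0$. By (S3), $\varepsilon_s^2\le2(\phi_s-\phi_{s+1})/(y\phi_s^2)$. Hence
$$\varepsilon_s\le1/K,\qquad\sum_s\varepsilon_s^2\le2/K.\tag{S6}$$

At step $s$ introduce the functions
$$\Sigma=\sum_ia_i=\psi_s+n_s,\qquad f_i=\frac{a_i}\Sigma,\qquad\rho=-\frac{\Sigma'}{\Sigma^2},\qquad j=\sum_i(\operatorname{Im}f_i)^2.$$
By (S1),
$$\sum_if_i^2=\frac1\Sigma+\rho,\qquad2j=\cos\phi\,\frac{\sum|ab|}{|\Sigma|^2}-\operatorname{Re}\rho,\qquad|\rho|\le\frac{\sum|ab|}{|\Sigma|^2}.\tag{S7}$$
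Put $h=\phi^{-1}\operatorname{Im}(1/\Sigma)$. On $\mathbb S$ we have $\sum|ab|/|\Sigma|^2=h\phi/\sin\phi$, so
$$2j=h\phi\cot\phi-\operatorname{Re}\rho,\qquad j\le\tfrac12h\phi\cot(\phi/2)\le h.\tag{S8}$$

**Lemma 4.** *If $|\sigma_s|\le K/2$, then*
$$\begin{aligned}\sigma_{s+1}&=\tau_s\sigma_s+\xi_s+O\big(\varepsilon_s^2(1+|\sigma_s|^2)\big),\\ \Lambda_{s+1}&=\Lambda_s+\sum_i(e_{s,i}-1)\operatorname{Im}f_i(\zeta_s)+\eta_s+O\big(\varepsilon_s^2(1+|\sigma_s|^2)\big).\end{aligned}$$
*Here $\tau_s$ is $\mathcal F_s$-measurable, and $|\tau_s|=e^{-g_s}$ with $0\le g_s\le1$. For complex $\theta$ with $|\theta|\le cK$,*
$$\mathbb E[e^{\operatorname{Re}(\theta\xi_s)}\mid\mathcal F_s]\le e^{C|\theta|^2g_s},\qquad\mathbb E[e^{\operatorname{Re}(\theta\eta_s)}\mid\mathcal F_s]\le e^{C|\theta|^2\varepsilon_s^2}.\tag{S9}$$

*Proof.* We condition on $\mathcal F_s$ and drop the index $s$ from scalars. Put $\delta=\sigma/\phi$, so that $\Sigma(\zeta_s)=d+\delta$ and $|\delta|\le y/2$.

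*Local bounds.* At $\zeta_s$,
$$\sum|ab|=|\operatorname{Im}\Sigma|/\sin\phi\le C|\Sigma|/\phi.$$
For $\phi>\pi/2$ this uses the sector containing $\Sigma$. Within distance $\phi/2$ of $\zeta_s$ we have $|a_i|,|b_i|\le C/\phi$, so by (S1) these moduli vary there by bounded factors. Hence, on the disc $\mathcal D$ of center $\zeta_s$ and radius $c\phi$,
$$|\Sigma|\asymp|d|,\qquad|\Sigma^{(p)}|\le\frac{C|d|}{\phi^p}\ \ (p\le3),\qquad|f_i|\le C\varepsilon,\qquad\sum_i|f_i|^2\le C\varepsilon.\tag{S10}$$
Since $|\Delta|\le2\varepsilon\phi$, the point $\zeta_{s+1}$ lies in the concentric disc of half the radius.

Let $Z=\sum(e_i-1)f_i$ and $R=\log(1+Z)-Z+\frac12\sum f_i^2$. Up to a real term independent of $\zeta$, (S5) reads
$$\Phi_{s+1}=\Psi+Z+R,\qquad\Psi=\Phi_s+\log\Sigma-\frac1{2\Sigma}+\frac{\Sigma'}{2\Sigma^2}.$$

*The remainder.* On $\mathcal D$ we have $\mathbb EZ^2=\sum f_i^2$, $\mathbb EZ^3=2\sum f_i^3=O(\varepsilon^2)$ and $\mathbb E|Z|^4=O(\varepsilon^2)$. Since $|\arg(1+Z)|\le\pi$, the third-order Taylor polynomial approximates $\arg(1+Z)$ within $C|Z|^4$ for every $Z$. Thus $\mathbb E\operatorname{Im}R=O(\varepsilon^2)$.

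Moreover $|\operatorname{Im}R|\le C\min(|Z|,|Z|^2)+C\varepsilon$, and Bernstein's inequality gives
$$\mathbb P(|Z|>w)\le4e^{-c\min(w,w^2)/\varepsilon}.$$
So $\operatorname{Im}R$ has subexponential norm $O(\varepsilon)$. By Schwarz's formula, $\phi R'(\zeta_{s+1})$ is an average of $\operatorname{Im}R$ over $\partial\mathcal D$ against a bounded kernel. It too has mean $O(\varepsilon^2)$ and subexponential norm $O(\varepsilon)$.

*The recursion for $\Lambda$.* Taylor's formula and (S10) give, with all functions on the right evaluated at $\zeta_s$,
$$\Psi(\zeta_{s+1})-\Phi_s(\zeta_s)=\Delta(\psi+\delta)+\log\Sigma-\frac1{2\Sigma}+\frac{\Sigma'}2\Big(\Delta+\frac1\Sigma\Big)^2+O(\varepsilon^2).$$
Substitute $\Sigma=d+\delta$ and $\Delta=-1/d+O(|d|^{-2})$. The terms $\pm\delta/d$ cancel, leaving
$$\psi\Delta+\log d-\frac1{2d}+O\big(\varepsilon^2(1+|\sigma|^2)\big).$$
The imaginary part agrees, within this error, with that of the increment in (S4). Let $\eta$ be the centered version of $\operatorname{Im}[R(\zeta_{s+1})+Z(\zeta_{s+1})-Z(\zeta_s)]$. Since $|f_i(\zeta_{s+1})-f_i(\zeta_s)|\le C\varepsilon|f_i(\zeta_s)|$, it has subexponential norm $O(\varepsilon)$. This proves the claims about $\Lambda$ and $\eta$.

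*The recursion for $\sigma$.* Similarly, up to $O(\varepsilon^2/\phi)$,
$$\Psi'(\zeta_{s+1})-\psi=\delta+\Delta\Sigma'+\frac{\Delta^2\Sigma''}2+\frac{\Sigma'}\Sigma+\Delta\Big(\frac{\Sigma''}\Sigma-\frac{\Sigma'^2}{\Sigma^2}\Big)+\frac{\Sigma'+\Sigma''}{2\Sigma^2}-\frac{\Sigma'^2}{\Sigma^3}.$$
Insert
$$\Delta=-\frac1\Sigma-\frac1{2\Sigma^2}-\frac\delta{\Sigma^2}+O\Big(\frac{1+|\delta|^2}{|d|^3}\Big).$$
The terms $\Sigma'/\Sigma$, $\Sigma'/\Sigma^2$, $\Sigma''/\Sigma^2$ and $\Sigma'^2/\Sigma^3$ without a factor $\delta$ all cancel. What remains is
$$(1+\rho)\delta+O\big(\varepsilon^2(1+|\sigma|^2)/\phi\big).$$

Next, $\phi_{s+1}/\phi_s=1-h+O(\varepsilon^2(1+|\sigma|))$, and $h,|\rho|\le C\varepsilon$. The recursion therefore holds with
$$\tau=e^{\rho-h-\varepsilon^2},\qquad\xi=\phi_{s+1}(Z'+R'-\mathbb ER')(\zeta_{s+1}).$$
By (S8),
$$g=2j(\zeta_s)+h(1-\phi\cot\phi)+\varepsilon^2.$$
All three terms are nonnegative, and $g\le C\varepsilon\le1$.

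*Noise and damping.* We claim that $j\le Cg$ throughout $\mathcal D$. The function $F=z/\Sigma=1/\sum_i(z-\lambda_i)^{-1}$ has the form
$$F=\frac z{n_s}+\text{real constant}-\sum_l\frac{\nu_l}{z-w_l},\qquad\nu_l>0,\quad w_l\in\mathbb R.$$
Since $dF/dz=\sum f_i^2$ and $\operatorname{Im}F/\operatorname{Im}z=\sum|f_i|^2$, we obtain
$$j=\sum_l\nu_l\Big(\operatorname{Im}\frac1{z-w_l}\Big)^2.$$
For $\phi\le\pi/2$, Harnack's inequality applied to each term gives $j\le Cj(\zeta_s)$ on $\mathcal D$. For $\phi>\pi/2$, (S7) gives $j\le Ch\phi/\sin\phi$ on $\mathcal D$. This is at most $Cg$ because $\sin\phi-\phi\cos\phi\ge1$. The claim follows.

Schwarz's formula now gives $\phi^2\sum|f_i'(\zeta_{s+1})|^2\le Cg$ and $\phi|f_i'(\zeta_{s+1})|\le C\varepsilon$. So the $Z'$ part of $\xi$ satisfies (S9). The $R'$ part does too, since $\varepsilon^2\le g$. The Cauchy–Schwarz inequality combines the two. ∎

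## III. The counting error as a martingale

**Lemma 5.** *For a small absolute $\kappa\in(0,\frac12]$,*
$$\mathbb P\big(\max_s|\sigma_s|>\kappa K\big)\le CNe^{-cK^2}.$$

*Proof.* Let $Y_0=0$ and $Y_{s+1}=\tau_sY_s+\xi_s$, and freeze $Y$ once $|\sigma_s|>\kappa K$. Up to and including that time, Lemma 4 and (S6) give
$$|\sigma_s-Y_s|\le C(1+\kappa^2K^2)/K\le\kappa K/2.$$

Let $I_0(w)=(2\pi)^{-1}\int_0^{2\pi}e^{w\cos\alpha}d\alpha$. This function satisfies $\frac13e^{w/2}\le I_0(w)\le e^w$ for $w\ge0$, and $(\log I_0)'\ge\frac12$ on $[2,\infty)$. Take $\theta=c_1K$, with $c_1$ small compared with $\kappa$. Averaging (S9) over the phase of its parameter gives
$$\mathbb E[I_0(\theta|Y_{s+1}|)\mid\mathcal F_s]\le I_0(\theta e^{-g_s}|Y_s|)\,e^{C\theta^2g_s}.$$
If $|Y_s|\ge C'\theta$ with $C'$ large, the right side is at most
$$I_0(\theta|Y_s|)\,e^{g_s(C\theta^2-\theta|Y_s|/4)}\le I_0(\theta|Y_s|).$$
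Otherwise it is at most $e^{C''\theta^2}$. Thus $I_0(\theta|Y_s|)+(k-s)e^{C''\theta^2}$ is a positive supermartingale, and
$$\mathbb P\big(\max_s|Y_s|\ge\kappa K/2\big)\le3(k+1)\,e^{C''\theta^2-\theta\kappa K/4}.$$
This proves the lemma, since $k\le2N$. ∎

Now suppose also that $\phi_k\le\pi/2$. Call an index $s$ *good* if $|\sigma_s|\le\kappa K$ and, in case $\phi_s\le\pi/2$,
$$|(\psi_s'-\bar\psi_s')(\zeta_s)|\le C_0K/\phi_s^2,\tag{S11}$$
where $C_0$ is a large absolute constant. Put $c_{s,i}=\operatorname{Im}f_i(\zeta_s)$ if $0,\dots,s$ are all good, and $c_{s,i}=0$ otherwise. These coefficients are $\mathcal F_s$-measurable. By (S10), both $|c_{s,i}|$ and $\sum_ic_{s,i}^2$ are at most $C/K$. Define
$$\mathcal M_{s,s'}=\sum_{s\le l<s'}\sum_ic_{l,i}(e_{l,i}-1),\qquad\mathcal V_{s,s'}=\sum_{s\le l<s'}\sum_ic_{l,i}^2.$$

**Proposition 6.** *For every realization and all $s\le s'$,*
$$\mathcal V_{s,s'}\le\tfrac12\log(\phi_s/\phi_{s'})+C.\tag{S12}$$
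*There is an event $\Omega$, with $\mathbb P(\Omega^c)\le CN^3e^{-cK^2}$, on which*
$$\pi D(|z_k|)=\mathcal M_{0,k}+O(Q)\tag{S13}$$
*and, whenever $\phi_s\le\pi/2$,*
$$\mathcal V_{s,s'}=\tfrac12\log\frac{\phi_s}{\phi_{s'}}+\tfrac12\log\Big|\frac{d\zeta_{s'}}{d\zeta_s}\Big|+O(1).\tag{S14}$$

*Proof.* Suppose $\phi_s\le\pi/2$. On the circle $|\zeta-\zeta_s|=\phi_s/2$, Harnack's inequality gives $\operatorname{Im}\zeta\,|\operatorname{Im}\bar\psi_s(\zeta)|\ge K/6$. Apply Lemma 5, with $K/6$ and with the chain ending at $X_s$, at $N$ equally spaced points of this circle. The bound $|\psi_s'|+|\bar\psi_s'|\le CN/\phi_s^2$ extends the resulting estimate to the whole circle, and Cauchy's formula gives (S11). So all indices are good, except with probability $CN^3e^{-cK^2}$.

By (S6) and (S9), the sum of the $\eta_s$ before the first bad index exceeds $K$ in modulus with probability at most $Ce^{-cK^2}$. Let $\Omega$ exclude both events. On $\Omega$, Lemma 4 gives $\Lambda_k=\mathcal M_{0,k}+O(K)$. Lemma 3 and $|\sigma_k|\le K$ then give (S13).

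For a good index $l$ with $\phi_l\le\pi/2$, equations (S8), (S11) and (S2) yield
$$\begin{aligned}2j(\zeta_l)&=\cot\phi_l\operatorname{Im}\frac1{d_l}+\operatorname{Re}\frac{\bar\psi_l'(\zeta_l)}{d_l^2}+O(K\varepsilon_l^2)\\&=\log\frac{\sin\phi_l}{\sin\phi_{l+1}}+\log\Big|1+\frac{\bar\psi_l'(\zeta_l)}{d_l(d_l-1)}\Big|+O(K\varepsilon_l^2).\end{aligned}$$
The expression inside the modulus is $d\zeta_{l+1}/d\zeta_l$. Summing, and using (S6), proves (S14) for any range of steps before the first bad index. For $\phi_s\le\pi/2$, (S1) and (S3) also give
$$\Big|\frac{d\zeta_{s'}}{d\zeta_s}-1\Big|=\Big|\bar\psi_s'(\zeta_s)\sum_{s\le l<s'}\int_0^1\frac{dw}{(d_l-w)^2}\Big|\le\frac y{\sin\phi_s}\cdot\frac{\phi_s-\phi_{s'}}y\le\frac\pi2.$$
Finally, a good step with $\phi_l>\pi/2$ has $j\le h\le C(\phi_l-\phi_{l+1})$, so such steps contribute $O(1)$ in total. This proves (S12). ∎

Let $\Gamma(w)=-w-\log(1-w)$. For real $\theta$ with $|\theta|\le cK$, the process
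$$\begin{aligned}\mathcal E^\theta_{s,s'}&=\exp\Big(\theta\mathcal M_{s,s'}-\sum_{s\le l<s'}\sum_i\Gamma(\theta c_{l,i})\Big)\\&=\exp\Big(\theta\mathcal M_{s,s'}-\tfrac12\theta^2\big(1+O(|\theta|/K)\big)\mathcal V_{s,s'}\Big)\end{aligned}\tag{S15}$$
is a martingale in $s'$ with mean one.

## IV. Upper bound for an arbitrary medium

Put
$$\ell=\log(k/\sqrt{\log N}),\qquad K=\lceil\ell^{1/4}\sqrt{\log N}\rceil.$$
Since $\ell\to\infty$, we have $K=o(t_N)$ and $\log(1+k/K)\sim\ell$. Also, $\mathbb P(\Omega^c)$ is smaller than any power of $N$. We claim that for fixed $u>0$, uniformly in $A$ and $x$,
$$\mathbb P(\pi|D(x)|>ut_N)\le N^{-u^2+o(1)}.\tag{S16}$$

Suppose first that some endpoint $\log x+i\phi_k$ with $\phi_k\le\pi/2$ has $Q=K$. By (S3), $\phi_0/\phi_k\le1+k/K$, so $\mathcal V_{0,k}\le(\frac12+o(1))\ell$. Apply Markov's inequality to (S15) with $\theta=\pm2ut_N/\ell$, which is $o(K)$. Together with (S13), this gives (S16).

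Such an endpoint may fail to exist where the levels are sparse. We create one by a change of $A$ of small rank. Let $M=\min(M_1,M_2)$. If $M\le12K$, then $|D|\le12K$ and there is nothing to prove.

Otherwise, let $A_w$ be obtained from $A$ by replacing its levels $\lambda_1,\dots,\lambda_{6K}$ by $w>0$. This changes the true and predicted counts by at most $6K$ each. The transform $\psi_0$ of $A_w$ at $z=-w$ is
$$\psi^w=-3K-\sum_{i>6K}\frac{\lambda_i}{w+\lambda_i}.$$
The set $\{w>0:\psi^w+M\ge6K\}$ is either $(0,\infty)$ or a half-line $[w_0,\infty)$. On this set put
$$x(w)=w\,\frac{(\psi^w+M_1)(\psi^w+M_2)}{(\psi^w+N)^2}<w.$$

On the negative axis, the predicted transform of $A_w$ is strictly monotone. Its range is $(-\min(M,\operatorname{rank}A_w),0)$, because the mass at zero of a free multiplicative convolution is the largest such mass among its factors [11]. Equation (1) holds along this axis by analyticity. So the predicted transform takes the value $\psi^w$ at $z=-x(w)$.

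Differentiate (1) at this point with respect to $\log|z|$, keeping $A_w$ fixed. On the negative axis the derivative of a transform is the corresponding sum of $|ab|$, and each level equal to $w$ contributes $\frac14$ at $z=-w$. Therefore
$$\Big(N\int|ab|\,d\bar\mu\Big)^{-1}\le\frac4{6K}+\frac1{\psi^w+M_1}+\frac1{\psi^w+M_2}\le\frac1K\qquad\text{at }z=-x(w).$$
By (S1), the endpoint $\log x(w)+i\pi/2$ has $Q\ge K$ for the medium $A_w$.

As the height of the endpoint decreases to zero, $Q\to0$ unless $x(w)$ is an atom of the prediction. By (1), a positive atom must be a level of $A_w$. Since $x(w)<w$, it would have to be a level of $A$. So, apart from finitely many values of $x(w)$, some height gives $Q=K$, and (S16) holds at $x(w)$. Right continuity of $D$ and Fatou's lemma remove the exceptions.

By continuity, the values $x(w)$ cover either $(0,\infty)$ or $[x_0,\infty)$, where $x_0=x(w_0)$. In the second case $\psi^{w_0}+M=6K$. This forces the predicted count above $x_0$ to be at least $M-12K$ for $A_{w_0}$, and hence at least $M-18K$ for $A$. Monotonicity then gives $|D(x)|\le|D(x_0)|+18K$ for $x<x_0$. This proves (S16) for every $x$.

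By monotonicity again, $\sup|D|$ exceeds by at most one the largest one-sided limit of $|D|$ at zero and at the $N$-quantiles of $\bar\mu$. These $O(N)$ limits obey (S16) by Fatou's lemma. A union bound proves part (a) of the theorem. ∎

## V. Lower bound in the bulk

Keep $\ell$ and $K$ as above. Fix a small $\alpha>0$, and put
$$p_0=\min(k,\lfloor N^{1-\alpha}\rfloor),\qquad s_0=k-p_0,\qquad\ell_0=\log(p_0/K).$$
Then $\ell_0\ge(1-\alpha-o(1))\ell$. We look for a large value of $\mathcal M_{s_0,k}$ among many endpoints.

*Choice of endpoints.* By the Poisson formula, a nonnegative harmonic function $H$ on $\mathbb S$ satisfies
$$\int_{-B}^BH(v+i\phi)\,dv\le C_B\,H(i\pi/2),\qquad0<\phi\le1.\tag{S17}$$
We apply this to three functions of the endpoint:
$$\operatorname{Re}\,[i(\psi+N)/N]^{\pm1/2}\qquad\text{and}\qquad\log(4|dz_{s_0}/dz_k|).$$
The first two are comparable to $|(\psi+N)/N|^{\pm1/2}$. The third is nonnegative by Lemma 2.

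At $z_k=i$, the bulk condition gives $y\ge cN$, while $|\psi|\le N$. The Schwarz–Pick lemma then gives $|dz_{s_0}/dz_k|\le|z_{s_0}|\le C$ there. So all three functions are bounded at $i\pi/2$. Consequently, at any height at most $1$,
$$|\psi+N|\asymp N,\qquad|dz_{s_0}/dz_k|\le C\tag{S18}$$
outside a set of $v\in[-B,B]$ whose measure can be made arbitrarily small by adjusting the constants.

By (S1), $y/N$ is the convolution of the predicted law of $\log\lambda$ with the kernel $\sin\phi/[2(\cosh v-\cos\phi)]$. This kernel has mass $\pi-\phi$ and concentrates at $0$ as $\phi\to0$. By the bulk condition, $y/N$ therefore dominates a bounded nonnegative function with integral at least $c$ over a fixed $[-B,B]$. Hence $y\ge c_2N$ on a set of measure at least $c$, uniformly in small $\phi$.

Take the height $\phi_k=K/(c_2N)$. We obtain a $1/N$-separated set $E\subset[-B,B]$, with $|E|\asymp N$, on which $y\ge c_2N$ and (S18) holds. For $v\in E$ and $p=k-s$,
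$$K\le Q\le CK,\qquad|d_s|\asymp N,\qquad\phi_s\asymp\frac{p+K}N,\qquad|\zeta_s-v|\le C\,\frac{p+K}N.\tag{S19}$$
Let $\Omega_v$ be the event of Proposition 6 for this endpoint. On it, (S14) and (S18) give $\mathcal V_{s_0,k}=\ell_0/2+O(1)$.

If $s_0>0$, then $\mathcal V_{0,s_0}\le\frac\alpha2\log N+C$ and $t_N\ge\frac12\log N$. Use (S15) with $\theta=\pm4/\sqrt\alpha$ and take a union bound. With probability tending to one,
$$\max_{v\in E}|\mathcal M_{0,s_0}|\le4\sqrt\alpha\,t_N.\tag{S20}$$
This is trivially true if $s_0=0$.

*First moment.* Fix $0<u<1$ and $0<\beta<\frac14\min(\alpha/2,1-u^2)$. Put
$$\theta=2u\sqrt{\log N/\ell_0}.$$
Then $\theta=o(K)$ and $\theta^2=o(\log N)$. Write $\mathcal E_v(s)=\mathcal E^\theta_{s_0,s}$. Let $\mathcal B_v$ be the intersection of $\Omega_v$ with the barrier event
$$\theta\,|\mathcal M_{s_0,s}-\theta\mathcal V_{s_0,s}|\le2\beta\log N\qquad(s_0\le s\le k).\tag{S21}$$

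Under the probability $\mathcal E_v(k)\,d\mathbb P$, the ratios $\mathcal E^{(1\pm\beta)\theta}_{s_0,s}/\mathcal E^\theta_{s_0,s}$ are martingales of mean one. By (S12) and (S15), their logarithms are at least
$$\pm\beta\theta(\mathcal M_{s_0,s}-\theta\mathcal V_{s_0,s})-(\beta^2+o(1))\log N.$$
Doob's inequality shows that (S21) fails with tilted probability at most $N^{-\beta^2+o(1)}$. Also $\mathbb E\,\mathcal E_v(k)^2\le N^C$, so $\Omega_v^c$ has tilted probability $o(1)$. Therefore
$$W=\frac1{|E|}\sum_{v\in E}\mathcal E_v(k)\mathbf 1_{\mathcal B_v}\qquad\text{satisfies}\qquad\mathbb EW\to1.$$

*Decorrelation.* Let $v,\hat v\in E$ and $r=N|v-\hat v|$. Hats refer to the endpoint $\hat v$. Consider a step $s\ge s_0$ with $p+K\le r/C_1$, where $C_1$ is large, at which neither coefficient vector has been set to zero.

By (S19), both $|z_s-\hat z_s|$ and $|z_s-\hat z_s^*|$ are at least $cr/N$. The function $F=z/\Sigma$ is $O(1/N)$ at these points. Regarded as functions of $z$, the $f_i$ satisfy
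$$f_i(z)=\frac{F(z)}{z-\lambda_i},\qquad\sum_if_i(z)f_i(w)=\frac{F(z)-F(w)}{z-w}.$$
Use the first identity, and the second with $w=\hat z_s$ and $w=\hat z_s^*$. They give
$$\min(|c_{s,i}|,|\hat c_{s,i}|)\le\frac Cr,\qquad\Big|\sum_ic_{s,i}\hat c_{s,i}\Big|\le\frac Cr.$$
For small real $w,\hat w$,
$$|\Gamma(w+\hat w)-\Gamma(w)-\Gamma(\hat w)-w\hat w|\le C(w^2+\hat w^2)\min(|w|,|\hat w|).$$
Since $\sum_i(c_{s,i}^2+\hat c_{s,i}^2)\le C/K$ and $\theta\le K$, we conclude that
$$\mathbb E[\mathcal E_v(s+1)\mathcal E_{\hat v}(s+1)\mid\mathcal F_s]\le e^{C\theta^2/r}\,\mathcal E_v(s)\mathcal E_{\hat v}(s).\tag{S22}$$
This also holds if either coefficient vector is zero.

*Second moment.* If $r\ge N^{1-\alpha/2}$, then (S22) applies to all of the last $p_0$ steps. Hence $\mathbb E\,\mathcal E_v(k)\mathcal E_{\hat v}(k)\le1+o(1)$.

For the other pairs, including $v=\hat v$, it applies to the last
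$$p_1=\min\big(p_0,\max(0,\lfloor r/C_1-K\rfloor)\big)$$
steps, at a total cost of $e^{C\theta^2}=N^{o(1)}$. Keep only the constraint (S21) at time $k-p_1$. Use it, with (S12), to bound $\mathcal E_v(k-p_1)$, and use $\mathbb E\,\mathcal E_{\hat v}(k-p_1)=1$. This gives
$$\mathbb E[\mathcal E_v(k)\mathcal E_{\hat v}(k)\mathbf 1_{\mathcal B_v}]\le N^{2\beta+o(1)}\max\Big\{1,\Big(\frac{p_0}{r+K}\Big)^{\theta^2/4}\Big\}.$$

The fraction of pairs with $L\le r+K<2L$ is $O(L/N)$. The function $(L/N)(p_0/L)^{\theta^2/4}$ is monotone on $[K,p_0]$, with endpoint values $KN^{u^2-1}$ and $p_0/N$. Summing over dyadic $L$, these pairs contribute to $\mathbb EW^2$ at most
$$N^{2\beta+o(1)}\big(N^{u^2-1}+N^{-\alpha/2}\big)=o(1).$$
Thus $\mathbb EW^2\le1+o(1)$, and $\mathbb P(W>0)\ge(\mathbb EW)^2/\mathbb EW^2\to1$.

On $\mathcal B_v$, (S21) gives
$$\mathcal M_{s_0,k}\ge(u-\beta/u-o(1))\sqrt{\ell_0\log N}.$$
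Combine this with (S13) and (S20). With probability tending to one,
$$\pi\sup_xD(x)\ge\big[(u-\beta/u)\sqrt{1-\alpha}-4\sqrt\alpha-o(1)\big]t_N.$$
Let $\beta\to0$, then $u\to1$ and $\alpha\to0$. The same argument with $-c_{s,i}$ in place of $c_{s,i}$ treats the infimum. Together with part (a), this proves part (b). ∎

## VI. Media that satisfy the bulk condition

We finally prove Proposition 1.

*Case (i).* The analytic continuation in Lemma 2 applies equally to the limiting laws, with all transforms divided by $N$. Choose a real $v$ at which the limiting predicted transform has a finite nonreal boundary value. By (1), the starting points of the characteristics ending at $v+i\phi$ converge, as $\phi\downarrow0$, to a point $\zeta_\circ$.

This point lies in $\mathbb S$. Its height is positive because a positive fraction of the channels is lost. Its height is less than $\pi$ because the unfiltered transform is nonreal there.

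The maps
$$G_N(\zeta)=\zeta+\sum_{i=1,2}\log\frac{\psi_0(\zeta)+M_i}{\psi_0(\zeta)+N}$$
converge locally uniformly on $\mathbb S$ to a nonconstant holomorphic map that sends $\zeta_\circ$ to $v$. On a small fixed disc around $\zeta_\circ$ we have $-\operatorname{Im}\psi_0\ge cN$ for large $N$. By Rouché's theorem, the image of this disc under $G_N$ contains a fixed disc around $v$. The converse in Lemma 2 gives $y\ge cN$ on the upper half of the latter disc. Stieltjes inversion proves the bulk condition.

*Case (ii).* We may take $I$ compact. Interlacing and $k=o(N)$ give $y\ge cN$ at $z_k=i$. By (S17) and Fatou's lemma, the boundary value of $\psi$ satisfies $|\psi+N|\asymp N$ on a subset of the middle third of $I$ of measure at least $c$.

Take an endpoint sufficiently close above such a point. Then $|d_s|\asymp N$ for all $s$, so (S2) and (S3) give
$$|\zeta_0-\zeta_k|\le Ck/N,\qquad\phi_0\ge cky/N^2.$$
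By (S1), the hypothesis on the levels in $I$ gives
$$y=-\operatorname{Im}\psi_0(\zeta_0)\ge cN\min(1,N\phi_0/k').$$
If the minimum were its second term, we would have $y\ge c(k/k')y$, which is false for large $N$. Hence $y\ge cN$, and Stieltjes inversion again proves the bulk condition. ∎
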